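\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\def\uP{\underline{P}}
\numberwithin{equation}{section}
\title{Heavy traffic analysis of a polling model with non-exponential retrials and random glue periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We study a cyclic polling model with Poisson arrivals in which a customer keeps retrying until one of its attempts falls in a glue period of its station. Abidini, Dorsman and Resing found the heavy traffic limit of the joint queue length for constant glue periods, exponential retrial times and service times of finite variance. We relax all three assumptions at once. The glue periods may be any positive random variables with finite mean, and service and switch-over times need only finite means. The retrial times may be any positive random variables with finite variance; if they are lattice, for instance constant, we impose a non-lattice condition on the service times. We prove stability at every load below one, and we show that in heavy traffic the queue length vector factorizes into the workload and an independent random direction. For service times of finite variance the scaled workload has an explicit gamma limit. For infinite variance we give a necessary and sufficient condition for a non-zero limit to exist, and the workload factor is then Mittag-Leffler.
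\end{abstract}

\section{Introduction}

In a polling model one server attends to several stations in turn. Boxma and Resing \cite{BR} added two features that describe optical switches, where packets are sent through delay loops because they cannot be stored. Each visit is preceded by a \emph{glue period}, and only customers who show up during that period stick and are served. All others go into orbit and make \emph{retrials}.

For constant glue periods and exponential retrial times, the queue lengths were analysed in \cite{BR} and by Abidini, Boxma and Resing \cite{ABR}, and the waiting times by Kim and Kim \cite{KK}. Abidini et al.\ \cite{ABKKR} kept the exponential retrials and allowed random glue periods. They computed moments when these are exponential, and derived a workload decomposition and a pseudo-conservation law in general. The work closest to ours is that of Abidini, Dorsman and Resing \cite{ADR}. For constant glue periods, exponential retrials and service times of finite variance, they proved that $1-\rho$ times the queue length vector converges in distribution as the load $\rho$ tends to one. At the start of a glue period the limit is a gamma variable times a fixed vector (their Theorem 2). At an arbitrary time it is a gamma variable times a random point of a fixed fluid cycle (their Theorem 6). Like van der Mei \cite{Mei}, they rely on a theorem of Quine \cite{Quine} for nearly critical multitype branching processes. We know of no more general heavy traffic limit for this model.

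Each of the three assumptions is needed for that method. Quine's theorem requires second moments. Random glue periods put the branching process in a random environment; polling systems of that kind were studied by Vatutin \cite{Vatutin}, whose results concern busy periods at a fixed load. With non-exponential retrials the queue lengths at cycle starts are not even a Markov chain. Yet a delay loop of fixed length produces a constant retrial time.

In this paper we assume only finite means for the service, switch-over and glue times $B_i$, $S_i$ and $G_i>0$, and a finite variance for the retrial times $R_i>0$. If $R_i$ is lattice, we add a non-lattice condition on $B_{i-1}$; without it the model can be unstable. We show that the steady-state vector $L$ of queue and orbit sizes behaves like the workload times an independent random vector $\uP$, which we construct. If the service times have finite variance, then
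\[
(1-\rho)L\xrightarrow[d]{}\sigma\,\Gamma(\alpha+1,1)\,\uP ,
\]
where $\sigma$ and $\alpha$ are explicit and depend on the retrial times only through $\E[\min(R_i,G_i)]/\E[R_i]$. If some service time has infinite variance, we determine exactly when a non-zero limit exists, and a Mittag-Leffler variable replaces the gamma variable. These statements form Theorem~\ref{thm:main}, which contains the two theorems of \cite{ADR} just mentioned. The limit is in general of a different kind from theirs, because the fluid cycle stays random. In particular, the mean queue lengths are not obtained by inserting average sticking probabilities in the formulas of \cite{ADR}.

Our proof follows the customers who arrive during one visit. This leads to a renewal equation with random coefficients for the visit lengths, which we solve by adapting the coupling proof of the renewal theorem (see Lindvall \cite{Lindvall}). The outcome is a steady-state version of the averaging principle of Coffman, Puhalskii and Reiman \cite{CPR}. To identify the workload we combine the decomposition of Boxma and Groenendijk \cite{BG} with the classical characterization of the gamma law by size-biasing (see \cite{AGK}). Mittag-Leffler limits are known for geometric sums \cite{GK}, for the single queue \cite{BC} and for one queue of a time-limited polling model \cite{SBKN}. In the infinite variance case our contribution is the reduction of the whole vector $L$ to that scalar problem.

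Section 2 contains the renewal theorem. In Section 3 we describe the model, prove stability and construct $\uP$. Section 4 treats the starts of glue periods, and Section 5 treats arbitrary time points and gives the main theorem. In Section 6 we determine when the fluid cycle is deterministic, and we find the limits of the mean queue lengths.

\section{Renewal sequences in a random environment}

Let $\omega=(\omega_k)_{k\in\mathbb Z}$ be independent random elements, the law of $\omega_k$ depending only on $k$ modulo $N$. For $m<k$ let $q(m,k)\ge0$ be a function of $\omega_{m+1},\dots,\omega_k$, the same function being used for $(m+N,k+N)$. Put $Q(m,k)=\sum_{l\ge k}q(m,l)$. We assume that, for all $m$ and $k$,
\begin{equation}\label{eq:hyp}
Q(m,m+1)=1 \text{ a.s.},\qquad q(m,m+1)>0\text{ a.s.},\qquad \sum_{l<k}\E Q(l,k)<\infty .
\end{equation}
Then $\gamma(J):=\max_k\sum_{m<k-J}\E Q(m,k)$ tends to $0$ as $J\to\infty$. Given $\omega$, the numbers $q(m,k)$ are the transition probabilities of an increasing Markov chain. Let $u(m,k)$ be the probability, given $\omega$, that the chain started at $m$ visits $k$. Thus $u(k,k)=1$, and $u(m,k)=0$ for $m>k$. Splitting according to the last position before $k$ gives, for $l<k$,
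\begin{equation}\label{eq:u}
u(l,k)=\sum_{l\le m<k}u(l,m)q(m,k),\qquad \sum_{l\le m<k}u(l,m)Q(m,k)=1 .
\end{equation}

\begin{theorem}\label{thm:ren}
Under \eqref{eq:hyp} there are random variables $\tau_k\in[0,1]$, with $\tau_k$ a function of $(\omega_l)_{l\le k}$, such that $\E|u(m,k)-\tau_k|\to0$ as $k-m\to\infty$. They satisfy
\begin{equation}\label{eq:tau}
\tau_k=\sum_{m<k}\tau_m\,q(m,k),\qquad \sum_{m<k}\tau_m\,Q(m,k)=1\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Consider a chain started below $k$. The probability, averaged over $\omega$, that its first position in $[k,\infty)$ is at least $k+J$ is at most $\sum_{m<k}\E Q(m,k+J)\le\gamma(J)$.

Run two chains from $l$ and $m$, independently given $\omega$. Let $\kappa\le\infty$ be the first site that both visit. Let $\mathcal G_k$ be generated by $\omega$ and the two paths up to their first positions in $[k,\infty)$. If both these positions are below $k+J$, the rear chain can reach the position of the other by unit steps, so that
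\[
\PP(\kappa<\infty\mid\mathcal G_k)\ge\prod_{j=k}^{k+J-1}q(j,j+1).
\]
The product is positive and its law is periodic in $k$. Hence for each $\theta>0$ there is a $c>0$ such that, for all large $k$, the left side exceeds $c$ with probability at least $1-\theta$. By L\'evy's zero-one law the left side converges to $1[\kappa<\infty]$. So $\kappa<\infty$ a.s.

Given $\omega$ and $\kappa=j\le k$, both chains visit $k$ with probability $u(j,k)$. Therefore $\E|u(l,k)-u(m,k)|\le\PP(\kappa>k)\to0$ as $k\to\infty$. For $m'<m<k$, splitting according to the first position in $[m,\infty)$ gives
\[
\E|u(m',k)-u(m,k)|\le\gamma(J)+\sum_{l=m}^{m+J-1}\E|u(l,k)-u(m,k)| .
\]
By periodicity, the left side thus tends to $0$ as $k-m\to\infty$, uniformly in $m'$. So $u(m,k)$ has an $L^1$ limit $\tau_k$ as $m\to-\infty$, and the stated convergence holds. Finally, let $l\to-\infty$ in \eqref{eq:u}. The terms with $m<k-J$ have total mean at most $\gamma(J)$, and \eqref{eq:tau} follows. \qed
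\end{proof}

\section{Polling model with general retrials and glue periods}

\subsection{Model description}

There are $N\ge1$ stations. Type-$i$ customers arrive at station $i$ in a Poisson process of rate $\lambda_i=\rho\hat\lambda_i$, with $\hat\lambda_i>0$ fixed, and have service times $B_i$ with mean $b_i>0$. We put $\hat\rho_i=\hat\lambda_ib_i$ and normalize by $\sum_i\hat\rho_i=1$, so that $\rho\in(0,1)$ is the load. We write $\eps=1-\rho$, $\lambda=\sum_i\lambda_i$ and $\hat{\underline\lambda}=(\hat\lambda_1,\dots,\hat\lambda_N)$.

Time is divided into \emph{stages}. Stage $k$ belongs to the station $[k]\equiv k \pmod N$, and subscripts of station parameters and of the unit vectors $e_k$ are read modulo $N$. The stage starts at time $t_k$ with a glue period $[t_k,t_k+G_k)$. This is followed by a visit of length $T_k$ and a switch-over time $S_k$. A cycle consists of $N$ stages and starts at station 1.

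A type-$i$ customer makes an attempt on arrival, and further attempts at i.i.d.\ intervals distributed as $R_i$. At the first attempt that falls in a glue period of station $i$ it moves to the queue, and it is served in the ensuing visit. Until then it is in orbit. A visit ends when the queue is empty. The laws of $G_k$ and $S_k$ depend only on $[k]$. The arrival processes and all service, switch-over, glue and retrial times are independent. Throughout the paper we assume the following for every $i$.
\begin{itemize}
\item[(A1)] $B_i$, $S_i$ and $G_i$ have finite means, and $G_i>0$ a.s.
\item[(A2)] $R_i>0$ a.s.\ and $\E R_i^2<\infty$.
\item[(A3)] If $R_i$ is lattice with span $d_i$ (the largest $d$ with $R_i\in d\mathbb Z$ a.s.), then $|\E\chi(nB_{i-1}/d_i)|<1$ for all integers $n\neq0$, where $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$.
\end{itemize}
Condition (A3) is void for non-lattice retrial times. It holds whenever the law of $B_{i-1}$ is not purely atomic.

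Let $r=\sum_{i=1}^N(\E G_i+\E S_i)$. Let $X^{(k)}_i$ be the number of type-$i$ customers present at $t_k$, let $W_k=\sum_ib_iX_i^{(k)}$, and let $Y_k$ be the number of customers served in visit $k$. We write $\F_k$ for the history up to the start of visit $k$. Given $\F_k$, the length $T_k$ is a sum of $Y_k$ independent service times. The numbers in queue (including service) and in orbit at time $t$ form the vector $L(t)=(L^{(1q)},\dots,L^{(Nq)};L^{(1o)},\dots,L^{(No)})(t)$. For such vectors we use the norm $|y|=\sum_ib_i(|y^{(iq)}|+|y^{(io)}|)$.

We next describe the chance that a customer sticks after a long time in orbit. Put
\[
\bar h_i(g)=\frac{\E\min(R_i,g)}{\E R_i},\qquad p_i=\E\bar h_i(G_i)\in(0,1].
\]
If $R_i$ is lattice, this chance also depends on a phase $\varphi\in\mathbb R/\mathbb Z$. We then set $h_i(g,\varphi)=\bar h_i(nd_i)$, where $n$ is the number of points of $\varphi+\mathbb Z$ in $[0,g/d_i)$. If $R_i$ is non-lattice, we set $h_i(g,\varphi)=\bar h_i(g)$ and, for notational convenience, $d_i=1$. In both cases $\int_0^1h_i(g,\varphi)\,d\varphi=\bar h_i(g)$, because in the lattice case $\bar h_i$ is linear between lattice points.

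Consider a renewal process with increments $R_i$ and a point at $0$. Let $U_i$ be its renewal measure, and let $O_i(v)$ be the distance from $v\ge0$ to the first point in $[v,\infty)$. Then $H_i(v,g)=\PP(O_i(v)<g)$ is the probability of a point in $[v,v+g)$.

\begin{lemma}\label{lem:hit}
(a) All $O_i(v)$ are stochastically smaller than one integrable random variable $O$.

(b) $\sup_{g>0}|H_i(v,g)-h_i(g,-v/d_i)|\to0$ as $v\to\infty$.

(c) Let $\Sigma_n$ be a sum of $n$ independent copies of $B_{i-1}$, independent of $G_i$. There is a $K_0$ such that $\E H_i(v+\Sigma_n,G_i)\ge p_i/2$ for all $v\ge0$ and $n\ge K_0$.
\end{lemma}

\begin{proof}
We have
\[
\PP(O_i(v)>x)=\int_{[0,v)}\PP(R_i>v-t+x)\,U_i(dt)\le U_i([0,1])\sum_{n\ge0}\PP(R_i>x+n).
\]
The right side is integrable in $x$ by (A2), which gives (a).

Part (b) is the classical limit theorem for the overshoot \cite[Ch.~XI]{Feller}. In the non-lattice case $O_i(v)$ converges in law to the continuous distribution function $\bar h_i$. In the lattice case $\PP(O_i(ld_i)=jd_i)\to d_i\PP(R_i>jd_i)/\E R_i$ as $l\to\infty$, and the sum of these limits over $0\le j<n$ is $\bar h_i(nd_i)$. In either case the distribution functions converge uniformly.

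For (c), take any sequence $v_n\ge0$. Then $v_n+\Sigma_n\to\infty$. In the lattice case, (A3) shows that the non-trivial Fourier coefficients of $(v_n+\Sigma_n)/d_i$ modulo 1 tend to $0$, so this variable is asymptotically uniform. Since $h_i(g,\cdot)$ is a step function, (b) gives $\E H_i(v_n+\Sigma_n,g)\to\bar h_i(g)$ for every $g$. Integrating over $G_i$ gives the limit $p_i$. \qed
\end{proof}

\subsection{Stability}

The number of stages that a customer spends in the system can be bounded independently of the congestion.

\begin{lemma}\label{lem:tag}
Fix $\rho_0\in(0,1)$. There are finite numbers $\eta(J)$, $J\ge0$, tending to $0$, with the following property for all $\rho\in[\rho_0,1)$. Suppose that a customer makes an attempt at a stopping time $v_0$, and let $M$ be the number of later stage starts at which it is present. Then the conditional mean of $(M-J)^+$, given the history up to $v_0$, is at most $\eta(J)$. This remains true if new arrivals occur only during glue periods of their own station.
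\end{lemma}

\begin{proof}
Let the customer be of type $i$. It has no influence on the system before it sticks. We may therefore run the system without it, and let its attempts form an independent, never-ending renewal process.

Given an attempt time $v_j$, let $l$ be the first stage of station $i-1$ that starts after $v_j$. Let $v_{j+1}$ be the first attempt in $[t_{l+1},\infty)$. Call trial $j$ a success if $v_{j+1}<t_{l+1}+G_{l+1}$. With a probability bounded away from zero, at least $K_0$ new customers of type $i-1$ arrive in glue period $l$, and then $Y_l\ge K_0$. By Lemma~\ref{lem:hit}(c), the conditional success probability given the history up to $v_j$ is therefore at least some $c=c(\rho_0)>0$.

Let $M_j$ be the number of stage starts in $(v_j,v_{j+1}]$. Then
\[
M_j\le N+1+\max\{n\ge0: G_{l+1}+\dots+G_{l+n}\le v_{j+1}-t_{l+1}\}.
\]
Given the history up to $v_j$ and the whole evolution of the system, $v_{j+1}-t_{l+1}$ is stochastically smaller than $O$. The mean number of successive glue periods that fit in a time $x$ is at most a constant times $1+x$. Hence, given the history up to $v_j$, the variable $M_j$ is stochastically smaller than a fixed integrable variable $\bar M$.

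Now $M$ is at most the sum of the $M_j$ up to and including the first success. Treating the first $n$ trials separately, we find for every $n\ge1$ that the conditional mean of $(M-J)^+$ is at most
\[
n\,\E(\bar M-J/n)^++c^{-1}(1-c)^n\,\E\bar M .
\]
The infimum over $n$ can be taken as $\eta(J)$. The only arrivals we have used are those in glue periods of their own station. \qed
\end{proof}

\begin{proposition}\label{prop:stab}
Assume (A1)--(A3), let $\rho<1$, and start the system empty at $t_1=0$. The cycle starts at which the system is empty are regeneration points. Both the number of cycles and the time between two of them have finite mean.
\end{proposition}

\begin{proof}
Let $\Lambda(t)$ be the work that arrives in $[0,t]$. If service times are revealed on arrival, $\Lambda(t)-\rho t$ is a martingale. Moreover,
\begin{equation}\label{eq:mart}
t_{nN+1}\wedge t\le\sum_{k=1}^{nN}(G_k+S_k)+\Lambda(t_{nN+1}\wedge t).
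\end{equation}
Optional stopping and $t\to\infty$ give $\E t_{nN+1}\le nr/\eps$.

Let $t_k$ be chosen uniformly among the first $n$ cycle starts, where $n\ge J$. Applying Lemma~\ref{lem:tag} at every arrival before $t_{nN+1}$, we see that the mean number of customers present at both $t_k$ and $t_{k+J}$ is at most $\lambda r\eta(J)/\eps$. For $J=0$ this bounds the mean number present at $t_k$. Also $\E(t_{k+J}-t_k)\le (J/n)\E t_{2nN+1}\le2Jr/\eps$. By Markov's inequality we can choose $K$, $J$ and $x$, not depending on $n$, such that the following has probability at least $1/2$: at most $K$ customers are present at $t_k$, all of them have left by $t_{k+J}$, and $t_{k+J}\le t_k+x$. On this event the state at $t_k$, including the residual retrial times, lies in the set $\mathcal D$ of states with at most $K$ customers, all with residual retrial time at most $x$.

Now start a cycle in a state of $\mathcal D$. Give each type two independent Poisson streams, one used during the glue periods of its station and one at all other times. First switch the second streams off. Then each new customer leaves in the stage in which it arrives. Each initial customer makes an attempt by time $x$, and the number of stages started by then is tight, uniformly over $\mathcal D$. By Lemma~\ref{lem:tag} there is an $n_0$ such that the system is empty after $n_0$ cycles with probability at least $3/4$. These cycles have a mean total length of at most $2n_0r+K\max_ib_i$. So, for some $t^*$, they end before $t^*$ with probability at least $3/4$. Independently, the second streams have no point in $[0,t^*]$ with probability $e^{-\lambda t^*}$. The original system is thus empty after $n_0$ cycles with probability at least $e^{-\lambda t^*}/2$.

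It follows that the mean number of empty starts among the first $n$ cycles grows linearly in $n$. By the elementary renewal theorem, the number $n^*$ of cycles between two empty starts has finite mean. Using \eqref{eq:mart} with $n^*$ in place of $n$, and Wald's identity, we get $\E t_{n^*N+1}\le r\E n^*/\eps$. \qed
\end{proof}

\begin{remark}
Condition (A3) cannot simply be dropped. Take $N=1$, $R_1=B_1=1$ and $G_1=S_1=1/2$. All glue periods then start at integer times, and a customer who arrives in the second half of a unit interval never sticks.
\end{remark}

From now on the sequence of cycles is taken in its two-sided stationary version. We let $L$ and $V$ have the joint long-run time-average distribution of $L(t)$ and the workload $V(t)$. Every customer who arrives in a regeneration period is served in it. Hence the mean cycle length is $r/\eps$, and for bounded measurable $f$,
\begin{equation}\label{eq:palm}
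\E Y_k=\frac{\lambda_kr}{\eps},\qquad \E T_k=\frac{\rho\hat\rho_kr}{\eps},\qquad \E f(L,V)=\frac\eps r\,\E\int_{t_1}^{t_{N+1}}f(L(t),V(t))\,dt .
\end{equation}

\subsection{Relation with renewal sequences in a random environment}

We now define the limit objects, none of which depends on $\rho$. The \emph{ideal environment} is $\omega_k=(G_k,\Theta_k)$, $k\in\mathbb Z$, with all entries independent. Here $\Theta_k$ is uniform on $\mathbb R/\mathbb Z$ if $R_{[k]}$ is lattice, and $\Theta_k=0$ otherwise. For $m<k$ put
\begin{equation}\label{eq:c}
c_i(m,k)=\int_0^1\prod_{m<l<k,\ [l]=i}\bigl(1-h_i(G_l,\varphi-\Theta_l)\bigr)\,d\varphi .
\end{equation}
This will be the fraction of the type-$i$ arrivals of visit $m$ that is still present at $t_k$. Let
\[
Q(m,k)=\sum_{i=1}^N\hat\rho_ic_i(m,k),\qquad q(m,k)=Q(m,k)-Q(m,k+1)=\hat\rho_k\bigl(c_{[k]}(m,k)-c_{[k]}(m,k+1)\bigr).
\]
If the product in \eqref{eq:c} has $n$ factors, then $\E c_i(m,k)=(1-p_i)^n$. Also $q(m,m+1)=\hat\rho_{m+1}\bar h_{m+1}(G_{m+1})>0$. So \eqref{eq:hyp} holds, and Theorem~\ref{thm:ren} provides the variables $\tau_k$. Define the vectors $x^{(k)}$ by
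\begin{equation}\label{eq:x}
x^{(k)}_i=\hat\lambda_i\sum_{m<k}\tau_m\,c_i(m,k).
\end{equation}
By \eqref{eq:tau},
\begin{equation}\label{eq:rec}
\sum_ib_ix_i^{(k)}=1,\qquad \tau_k\le b_kx_{[k]}^{(k)},\qquad x^{(k+1)}=x^{(k)}-\frac{\tau_k}{b_k}e_k+\tau_k\hat{\underline\lambda}.
\end{equation}
These are the contents and visit lengths of a fluid system that holds one unit of work. If $R_{[k]}$ is non-lattice, then simply $\tau_k=b_k\bar h_k(G_k)x_{[k]}^{(k)}$.

\begin{lemma}\label{lem:delta}
We have $\E\tau_k=\hat\rho_k/\delta$ and $\E x_j^{(1)}=\hat u_j/\delta$, where
\[
\hat u_j=\hat\lambda_j\Bigl(\frac{1-p_j}{p_j}+\sum_{m=j}^N\hat\rho_m\Bigr),\qquad \delta=\sum_{j=1}^Nb_j\hat u_j=\sum_{j=1}^N\frac{\hat\rho_j}{p_j}-\frac12\Bigl(1-\sum_{j=1}^N\hat\rho_j^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\bar\tau=\sum_{m=1}^N\E\tau_m$. The variable $\tau_m$ is independent of $q(m,k)$ and of $c_i(m,k)$. For $k-(n+1)N\le m<k-nN$ we have $\E q(m,k)=\hat\rho_kp_k(1-p_k)^n$, so \eqref{eq:tau} gives $\E\tau_k=\hat\rho_k\bar\tau$. Next, $\E c_j(m,1)=1$ for $j-N\le m\le0$, and each earlier block of $N$ indices adds a factor $1-p_j$. Hence $\E x_j^{(1)}=\bar\tau\hat u_j$. The first identity in \eqref{eq:rec} yields $\bar\tau\delta=1$. \qed
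\end{proof}

After a fraction $s$ of visit $k$, the queues and orbits of the fluid system are
\[
y_k(s)=\Bigl((1-s)\frac{\tau_k}{b_k}e_k\ ;\ x^{(k)}-\frac{\tau_k}{b_k}e_k+s\tau_k\hat{\underline\lambda}\Bigr),\qquad |y_k(s)|=1 .
\]
The random direction $\uP$ is the state of this system at an arbitrary time:
\begin{equation}\label{eq:P}
\E f(\uP)=\delta\sum_{k=1}^N\E\Bigl[\tau_k\int_0^1f(y_k(s))\,ds\Bigr].
\end{equation}
By Lemma~\ref{lem:delta} this defines a probability law.

\section{Heavy traffic analysis: number of customers at start of glue periods}

\subsection{Preliminary results and lemmas}

Let $\rho\in[1/2,1)$. For random variables or vectors that depend on $\rho$ we write
\[
\|\xi\|=\limsup_{\rho\uparrow1}\eps\,\E|\xi|,\qquad\text{and}\qquad \xi\approx\xi'\ \text{ if }\ \|\xi-\xi'\|=0 .
\]
A limit \emph{as $Y_m\to\infty$} refers to conditional laws given $\F_m$, and is meant to be uniform in $\rho$ and in the rest of the history. Since $\eps\E Y_m$ is bounded,
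\begin{equation}\label{eq:principle}
\xi\approx0\quad\text{whenever }\E\bigl[|\xi|\bigm|\F_m\bigr]\text{ is at most }C(1+Y_m)\text{ and is }o(Y_m)\text{ as }Y_m\to\infty .
\end{equation}
For example, $T_m\approx b_mY_m$ by the law of large numbers in $L^1$, and the number of type-$i$ arrivals in visit $m$ is $\approx\hat\lambda_iT_m$.

The customers who arrive in a visit influence the times of the later glue periods. We deal with this dependence by a law of large numbers that holds simultaneously for all positions of those periods.

\begin{lemma}\label{lem:unif}
Let type-$i$ customers arrive on $[-T,0]$, each with a never-ending sequence of attempts. Fix $j$. For a family $I$ of intervals $[s_n,s_n+g_n)\subset[0,\infty)$, $n=1,\dots,j$, let $A(I)$ be the number of these customers with no attempt in any of the intervals, and let $\mu_T(I)=\E A(I)$. The following hold uniformly in $\rho$.

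(a) $\E\sup_I|A(I)-\mu_T(I)|=o(T)$ as $T\to\infty$, where the supremum is over all families in $[0,T^2]$.

(b) As $T$ and all gaps $s_{n+1}-s_n-g_n$ tend to infinity, uniformly in $I$,
\[
\frac{\mu_T(I)}{\lambda_iT}-\int_0^1\prod_{n=1}^j\bigl(1-h_i(g_n,\varphi-s_n/d_i)\bigr)\,d\varphi\to0 .
\]
\end{lemma}

\begin{proof}
(a) Each $A(I)$ is Poisson with mean at most $\hat\lambda_iT$. For $\theta>0$, Chernoff's bound gives $\PP(|A(I)-\mu_T(I)|>\theta T)\le2e^{-cT}$ with $c=c(\theta)>0$. The number of families in $[0,T^2+1]$ with endpoints in $T^{-1}\mathbb Z$ is polynomial in $T$. So the maximal deviation over these grid families is $o(T)$ in probability. It is also $o(T)$ in mean, because $A(I)$ is at most the total number of arrivals.

Any family $I$ lies between grid families $I^-\subset I\subset I^+$ (empty intervals allowed) whose difference has length at most $2j/T$. The intensity of attempts at a time $s\ge0$ is at most $\lambda_iU_i([s,s+T])\le\lambda_iU_i([0,T])=O(T)$. Thus $\mu_T(I^-)-\mu_T(I^+)=O(1)$. Since $A(I^+)\le A(I)\le A(I^-)$, part (a) follows.

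(b) Consider a customer who arrives at $-a$, with $a$ large, and put $\varphi=-a/d_i$. By Lemma~\ref{lem:hit}(b) it misses the first interval with probability $1-h_i(g_1,\varphi-s_1/d_i)+o(1)$. Let $v$ be its first attempt in $[s_n+g_n,\infty)$. By Lemma~\ref{lem:hit}(a), $s_{n+1}-v\to\infty$ in probability. In the lattice case $v/d_i\equiv\varphi$ modulo 1. So, given its attempts up to $v$, the probability that it misses interval $n+1$ differs from $1-h_i(g_{n+1},\varphi-s_{n+1}/d_i)$ by a term that tends to $0$ in probability. By induction, it misses all intervals with a probability equal to the product in the statement plus $o(1)$. It remains to average over $a\in[0,T]$, which makes $\varphi$ uniform up to an error $O(1/T)$ in total variation. \qed
\end{proof}

The \emph{observed environment} $\tilde\omega_l=(G_l,\tilde\Theta_l)$ consists of the glue periods of the polling system and their phases. Here $\tilde\Theta_l=t_l/d_l$ modulo 1 if $R_{[l]}$ is lattice, and $\tilde\Theta_l=0$ otherwise. A tilde on a function of the environment means that it is evaluated at $\tilde\omega$. Each $c_i(m,k)$ is a bounded continuous function of $\omega_{m+1},\dots,\omega_{k-1}$. It does not change if all phases of a station are shifted by the same amount, so $\tilde c_i(m,k)$ does not depend on the origin of time. All functions of the environment to which we apply a tilde below, including $q$, $Q$ and $u$, are polynomials in the $c_i$.

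\begin{lemma}\label{lem:env}
Fix $m<k$ and take $t_m$ as the origin of time. As $Y_m\to\infty$, we have $Y_k\to\infty$ in probability, and $(\tilde\omega_l)_{m<l\le k}$ converges in law to $(\omega_l)_{m<l\le k}$.
\end{lemma}

\begin{proof}
Condition on $\F_m$, $T_m$, $S_m$ and $G_{m+1}$. The number of customers who arrive in visit $m$ and stick in glue period $m+1$ is then Poisson. By Lemma~\ref{lem:unif}(b) with $j=1$, its mean is $\lambda_{m+1}T_m(\bar h_{m+1}(G_{m+1})+o(1))$ as $T_m\to\infty$. Since $\bar h_{m+1}(G_{m+1})>0$ a.s., we get $Y_{m+1}\to\infty$ in probability. This is uniform in the history, so it can be iterated.

For $l\ge m$, the variable $G_{l+1}$ is independent of $\F_l$ and $t_{l+1}=t_l+G_l+T_l+S_l$. If $R_{[l+1]}$ is lattice and $n\ne0$, then
\[
\bigl|\E[\chi(n\tilde\Theta_{l+1})\mid\F_l]\bigr|\le\bigl|\E\chi(nB_{[l]}/d_{l+1})\bigr|^{Y_l},
\]
which tends to $0$ in probability by (A3). Take test functions $\prod_lf_l(G_l)\chi(n_l\tilde\Theta_l)$, with $f_l$ bounded and continuous, and condition successively on $\F_{k-1},\dots,\F_m$. Their means converge to those under the ideal environment, which proves the second claim. \qed
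\end{proof}

Lemma~\ref{lem:env}, together with $T_m\approx b_mY_m$ and \eqref{eq:palm}, has two consequences. For $m<k$, for every bounded continuous function $F$ of $\omega_{m+1},\dots,\omega_k$ and for every $K$,
\begin{equation}\label{eq:weight}
\|T_m\tilde F\|=r\hat\rho_m\,\E|F|,\qquad \|T_m1[Y_k\le K]\|=0 .
\end{equation}

Below, $\xi\approx\sum_{m<k}\xi_m$ means that $\|\xi-\sum_{k-J\le m<k}\xi_m\|\to0$ as $J\to\infty$. Such relations may be added, and they may be multiplied by bounded random variables.

\begin{lemma}\label{lem:series}
For all $i$ and $k$,
\begin{equation}\label{eq:series}
X_i^{(k)}\approx\hat\lambda_i\sum_{m<k}T_m\tilde c_i(m,k),\qquad W_k\approx\sum_{m<k}T_m\tilde Q(m,k),\qquad T_k\approx\sum_{m<k}T_m\tilde q(m,k).
\end{equation}
Moreover, $\|W_k\|<\infty$ and $\|W_k1[Y_k\le K]\|=0$ for every $K$.
\end{lemma}

\begin{proof}
Let $A_i(m,k)$ be the number of type-$i$ customers who arrive in visit $m$ and are present at $t_k$. We first show that
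\begin{equation}\label{eq:cohort}
A_i(m,k)\approx\hat\lambda_iT_m\tilde c_i(m,k).
\end{equation}
Given $\F_m$ and $T_m$, the arrivals in visit $m$ are as in Lemma~\ref{lem:unif}, with $T=T_m$ and the origin at the end of the visit. We have $A_i(m,k)=A(I)$, where the random family $I$ consists of the glue periods $l$ with $m<l<k$ and $[l]=i$. The gap that follows glue period $l$ is at least $T_l$. By Lemma~\ref{lem:env} it tends to infinity in probability as $Y_m\to\infty$.

Let $D$ be the time from the end of visit $m$ to $t_k$. Lemma~\ref{lem:unif} and \eqref{eq:principle} show that \eqref{eq:cohort} holds after both sides are multiplied by $1[D\le T_m^2]$. Further, $T_m1[D>T_m^2]\le\sqrt D$, and $\sqrt D\approx0$ because $\E D=O(1/\eps)$. As $A_i(m,k)$ is at most the number of type-$i$ arrivals in visit $m$, also $A_i(m,k)1[D>T_m^2]\approx0$. This proves \eqref{eq:cohort}.

By stationarity and Lemma~\ref{lem:tag},
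\[
\sum_{k=1}^N\sum_{m<k-J}\E A_i(m,k)=\sum_{m=1}^N\sum_{k>m+J}\E A_i(m,k)\le\frac{\lambda_ir}{\eps}\,\eta(J).
\]
In the same way, the mean number of customers present at $t_k$ who arrived outside the visits is at most $\lambda r\eta(0)$. This gives $\|W_k\|<\infty$ and the first two relations in \eqref{eq:series}. Up to a term of bounded mean, $Y_k$ equals $\sum_{m<k}(A_{[k]}(m,k)-A_{[k]}(m,k+1))$. With $T_k\approx b_kY_k$ this gives the third relation. The last claim follows from the second relation and \eqref{eq:weight}. \qed
\end{proof}

\subsection{The factorization theorem}

\begin{theorem}\label{thm:emb}
Assume (A1)--(A3). For each $\rho$, the stationary polling system can be coupled with a pair $(W,\omega)$, where $W$ is distributed as $W_1$ and $\omega$ is an ideal environment independent of $W$, in such a way that
\[
X^{(k)}\approx Wx^{(k)}\quad\text{and}\quad T_k\approx W\tau_k,\qquad k=1,\dots,N .
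\]
Furthermore, $\eps\E W\to r\delta$ as $\rho\uparrow1$.
\end{theorem}

\begin{proof}
By induction on $k\ge1$, the third relation in \eqref{eq:series} and the first in \eqref{eq:u} give
\[
T_k\approx\sum_{m\le0}T_m\sum_{l=1}^k\tilde q(m,l)\,\tilde u(l,k).
\]
We subtract $W_1\tilde u(1,k)\approx\sum_{m\le0}T_m\tilde Q(m,1)\tilde u(1,k)$. The coefficient of $T_m$ involves only $\tilde\omega_{m+1},\dots,\tilde\omega_k$, so \eqref{eq:weight} applies to each term. Since $Q(m,1)=\sum_{l\ge1}q(m,l)$, we obtain
\begin{equation}\label{eq:forget}
\|T_k-W_1\tilde u(1,k)\|\le r\sum_{m\le0}\sum_{l\ge1}\E\bigl[q(m,l)\,|u(l,k)-u(1,k)|\bigr].
\end{equation}
Each term tends to $0$ as $k\to\infty$ by Theorem~\ref{thm:ren}, and the bounds $\E q(m,l)$ are summable. So the right side tends to $0$.

For $k\equiv1\pmod N$, let $Z_k=(X^{(l)},T_l)_{k\le l<k+N}$ and $z_k=(x^{(l)},\tau_l)_{k\le l<k+N}$. For $J<k$, let $F=F_{k,J}$ be the vector obtained from $z_k$ by keeping only the last $J$ terms of each sum \eqref{eq:x} and replacing every $\tau_m$ by $u(1,m)$. It is a bounded continuous function of $\omega_2,\dots,\omega_{k+N-1}$. Lemma~\ref{lem:series}, stationarity, \eqref{eq:forget} and Theorem~\ref{thm:ren} give
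\begin{equation}\label{eq:double}
\lim_{J\to\infty}\limsup_{k\to\infty}\Bigl(\|Z_k-W_1\tilde F\|+\E|z_k-F|\Bigr)=0 .
\end{equation}

Let $\mathsf d(\xi,\xi')$ be the Wasserstein distance between two laws, that is, the minimum of $\E|\xi-\xi'|$ over all couplings. Fix $k$ and $J$. The distance between the conditional law of $\tilde F$ given $\F_1$ and the law of $F$ is bounded, and it tends to $0$ as $Y_1\to\infty$ by Lemma~\ref{lem:env}. The variable $W_1$ is $\F_1$-measurable. The last statement of Lemma~\ref{lem:series} therefore gives $\eps\,\mathsf d(W_1\tilde F,WF)\to0$, where $W$ is a copy of $W_1$ independent of $\omega$. Hence
\[
\limsup_{\rho\uparrow1}\eps\,\mathsf d(Z_k,Wz_k)\le\|Z_k-W_1\tilde F\|+\|W_1\|\,\E|z_k-F| .
\]
By stationarity the left side depends on neither $k$ nor $J$. So it is zero, by \eqref{eq:double}. An optimal coupling of $Z_1$ and $Wz_1$, extended by conditional distributions to the whole system and to $(W,\omega)$, has the required property. Finally, $\eps\sum_{k=1}^N\E T_k=\rho r$ and $\sum_{k=1}^N\E\tau_k=1/\delta$, so $\eps\E W\to r\delta$. \qed
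\end{proof}

\section{Heavy traffic analysis: number of customers at arbitrary time points}

\subsection{Reduction to the workload}

Without second moments the right scaling need not be $1-\rho$. We therefore compare distributions at all scales at once. For non-negative random vectors that depend on $\rho$, we write $\xi\simeq\xi'$ if
\[
\lim_{\rho\uparrow1}\ \sup_{a>0}\,|\E f(a\xi)-\E f(a\xi')|=0
\]
for every continuous $f$ that vanishes at infinity. In that case, for any scaling $a_\rho>0$, the vector $a_\rho\xi$ converges in distribution if and only if $a_\rho\xi'$ does, and the limits agree.

It suffices to check the definition for Lipschitz functions $f$ of compact support. These satisfy
\begin{equation}\label{eq:lip}
|f(ay)-f(ay')|\le C_f\,\frac{|y-y'|}{|y'|}\qquad\text{for all }a>0,\ y'\neq0 .
\end{equation}
Indeed, if $|y-y'|\ge|y'|/2$ this follows from the boundedness of $f$. Otherwise the left side vanishes unless $a|y'|/2$ is at most the radius of the support, and then the Lipschitz bound applies. For scalars, \eqref{eq:lip} shows that $\xi\simeq\xi'$ whenever $\xi/\xi'\to1$ in probability. For scalars it is also true that $\xi\simeq\xi'$ implies $\xi\uP\simeq\xi'\uP$, by conditioning on $\uP$ and dominated convergence. Here and below, $\uP$ is independent of the scalar that multiplies it.

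Define
\[
\psi(s)=1-\sum_{i=1}^N\hat\lambda_i\frac{1-\E e^{-sB_i}}{s},\qquad \sigma=\frac12\sum_{i=1}^N\hat\lambda_i\E B_i^2\in(0,\infty].
\]
The function $1-\psi$ is the Laplace transform of the probability density $\sum_i\hat\lambda_i\PP(B_i>x)$. So $\psi$ is concave, it increases strictly from $0$ to $1$, and $\psi(s)/s\to\sigma$ as $s\downarrow0$. Let $V_0$ be the stationary workload of the M/G/1 queue with the same input, so that
\[
\E e^{-sV_0}=\frac{\eps}{\eps+\rho\psi(s)} .
\]
In particular, $V_0\to\infty$ in probability as $\rho\uparrow1$. Let $V_I$ be the workload of the polling system at an arbitrary time outside the visits. The first part of the next lemma is the decomposition of \cite{BG}; for exponential retrials see also \cite{ABKKR}.

\begin{lemma}\label{lem:dec}
$V$ is distributed as the independent sum $V_0+V_I$. For every $s>0$, $\E e^{-s\eps V_I}-\E e^{-s\eps W}\to0$ as $\rho\uparrow1$.
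\end{lemma}

\begin{proof}
The process $e^{-sV(t)}$ grows at rate $se^{-sV(t)}$ during visits, it jumps at arrivals, and its net change over a regeneration period is zero. The server is outside the visits for a fraction $\eps$ of the time. Hence
\[
s\,\E e^{-sV}-s\eps\,\E e^{-sV_I}=\sum_i\lambda_i(1-\E e^{-sB_i})\,\E e^{-sV},
\]
which is the first claim.

Let $V^{(k)}$ be the workload at the end of visit $k-1$. Given the numbers of customers at that time, it is a sum of independent service times. The law of large numbers in $L^1$, the bound $\|W_k\|<\infty$ and Theorem~\ref{thm:emb} give $V^{(k)}\approx W_k\approx W$ for $k=1,\dots,N$. The interval between visits $k-1$ and $k$ has length $S_{k-1}+G_k$, independent of $V^{(k)}$. So
\begin{equation}\label{eq:VI}
\E f(V_I)=\frac1r\sum_{k=1}^N\int_0^\infty\PP(S_{k-1}+G_k>t)\,\E f\bigl(V^{(k)}+\Lambda(t)\bigr)\,dt ,
\end{equation}
where $\Lambda(t)$ is the work arriving in a time $t$, which has mean $\rho t$. Take $f(x)=e^{-s\eps x}$ and apply dominated convergence. \qed
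\end{proof}

Let $W^*$ be the size-biased version of $W$, that is, $\E f(W^*)=\E[Wf(W)]/\E W$.

\begin{theorem}\label{thm:arb}
Under (A1)--(A3) we have $V\simeq W^*$ and $L\simeq V\uP$.
\end{theorem}

\begin{proof}
Use the coupling of Theorem~\ref{thm:emb}, and let $L_k(s)=L(t_k+G_k+sT_k)$ for $0<s<1$. At the start of visit $k$ the queues hold $Y_ke_k$. The orbits hold $X^{(k)}-Y_ke_k$, plus the arrivals of the glue period. By the law of large numbers and \eqref{eq:principle}, the number of services completed in the next $sT_k$ time units is $\approx sY_k$, and the vector of arrivals is $\approx sT_k\hat{\underline\lambda}$. Hence $L_k(s)\approx Wy_k(s)$. Moreover, $\eps\E|L_k(s)-Wy_k(s)|$ is bounded uniformly in $s$ and $\rho$.

Let $f$ be Lipschitz with compact support. By \eqref{eq:lip}, $|y_k(s)|=1$ and $\tau_k\le1$,
\[
\bigl|T_kf(aL_k(s))-W\tau_kf(aWy_k(s))\bigr|\le\sup|f|\,|T_k-W\tau_k|+C_f|L_k(s)-Wy_k(s)| .
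\]
The right side does not involve $a$. Glue and switch-over periods contribute at most $\eps\sup|f|$ to the time average in \eqref{eq:palm}. Therefore, uniformly in $a$,
\[
\E f(aL)=\frac\eps r\sum_{k=1}^N\E\Bigl[W\tau_k\int_0^1f(aWy_k(s))\,ds\Bigr]+o(1)=\frac{\eps\E W}{r\delta}\,\E f(aW^*\uP)+o(1).
\]
Thus $L\simeq W^*\uP$, and in particular $|L|\simeq W^*$.

The workload $V$ consists of a residual service time and the service times of the waiting customers. The residual has tail $\sum_i\lambda_i\E(B_i-x)^+$, so it is tight uniformly in $\rho$. Given $L$, the other service times are independent and have their original laws. By Lemma~\ref{lem:dec}, $V\to\infty$ in probability. Hence $|L|\to\infty$ and, by the law of large numbers, $V/|L|\to1$ in probability. So $V\simeq W^*$, and consequently $V\uP\simeq W^*\uP\simeq L$. \qed
\end{proof}

\subsection{The heavy traffic theorem}

We write $\Gamma(\alpha,1)$ for a gamma variable with shape $\alpha$ and rate 1.

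\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $\delta$ be as in Lemma~\ref{lem:delta}, and let $x^{(k)}$ and $\uP$ be given by \eqref{eq:x} and \eqref{eq:P}. In each limit below $\rho\uparrow1$, and the scalar and the vector factor are independent.
\begin{itemize}
\item[(i)] Suppose that $\E B_i^2<\infty$ for all $i$, and put $\alpha=r\delta/\sigma$. Then, for $k=1,\dots,N$,
\[
(1-\rho)X^{(k)}\xrightarrow[d]{}\sigma\,\Gamma(\alpha,1)\,x^{(k)},\qquad (1-\rho)L\xrightarrow[d]{}\sigma\,\Gamma(\alpha+1,1)\,\uP .
\]
\item[(ii)] Suppose that $\E B_i^2=\infty$ for some $i$. Then $L\simeq V_0\uP$. There is a scaling $a_\rho>0$ for which $a_\rho L$ converges in distribution to a limit that is not a.s.\ zero if and only if $\psi$ is regularly varying at $0$ with an index $\beta\in(0,1]$. In that case, with $a_\rho$ defined by $\psi(a_\rho)=1-\rho$,
\[
a_\rho L\xrightarrow[d]{}\mathcal M_\beta\,\uP,\qquad\text{where}\quad \E e^{-s\mathcal M_\beta}=\frac1{1+s^\beta}.
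\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The variables $\eps W$ have bounded means, so they are tight. Consider a sequence of loads tending to 1 along which they converge in distribution, and let $\phi$ be the Laplace transform of the limit. For $s>0$ the function $we^{-sw}$ is bounded and continuous, so
\[
\E e^{-s\eps W^*}=\frac{\E[\eps We^{-s\eps W}]}{\eps\E W}\to-\frac{\phi'(s)}{r\delta}.
\]
On the other hand, Lemma~\ref{lem:dec} gives
\[
\E e^{-s\eps V}=\frac{\eps}{\eps+\rho\psi(\eps s)}\,\E e^{-s\eps V_I}\to\frac{\phi(s)}{1+\sigma s}.
\]
These limits are equal, because $V\simeq W^*$. With $\phi(0+)=1$, the resulting differential equation gives $\phi(s)=(1+\sigma s)^{-\alpha}$, whatever the sequence. Thus $\eps W$ converges to $\sigma\Gamma(\alpha,1)$ and $\eps V$ converges to $\sigma\Gamma(\alpha+1,1)$. Theorems~\ref{thm:emb} and~\ref{thm:arb} now give (i).

(ii) Here $\psi(\eps s)/\eps\to\infty$ for every $s>0$, so $\eps V_0\to\infty$ in probability. By Lemma~\ref{lem:dec}, $\eps V_I$ is tight as $\rho\uparrow1$. Hence $(V_0+V_I)/V_0\to1$ in probability. This gives $V\simeq V_0$, and $L\simeq V_0\uP$ by Theorem~\ref{thm:arb}.

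If $\psi$ is regularly varying with index $\beta\in(0,1]$ and $\psi(a_\rho)=\eps$, then $\psi(a_\rho s)/\eps\to s^\beta$. So $a_\rho V_0$ converges to $\mathcal M_\beta$, and the stated limit follows.

Conversely, let $a_\rho L$ have a limit that is not a.s.\ zero. Then the same holds for $a_\rho V_0$, and $a_\rho\to0$. Hence $\psi(a_\rho s)/\eps$ converges for every $s>0$ to some $\ell(s)\in(0,\infty)$, with $\ell(0+)=0$. We use the following criterion \cite[Sect.~VIII.8, Lemma 3]{Feller}: if $U$ is monotone, $x_n\to\infty$, and $nU(x_nx)$ has a finite positive limit for every $x>0$, then $U$ is regularly varying and the limit is a multiple of a power of $x$. Applied to $U(x)=\psi(1/x)$ along $\eps=1/n$, it shows that $\psi$ is regularly varying at $0$ with some index $\beta$, and that $\ell(s)=\ell(1)s^\beta$. We have $\beta>0$ since $\ell(0+)=0$, and $\beta\le1$ since $\ell$ is concave. \qed
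\end{proof}

\begin{remark}
Let the retrial times be exponential with rates $\nu_i$ and let the glue periods be constant. Then $p_i=1-e^{-\nu_iG_i}$ and the environment is deterministic, so $\tau_k=\hat\rho_k/\delta$ and $x^{(1)}_j=\hat u_j/\delta$. Part (i) reduces to Theorems 2 and 6 of \cite{ADR}. In the notation used there, $\sigma=b^{(2)}/(2b^{(1)})$, and the direction vector is our $\delta\uP$.
\end{remark}

\begin{remark}
By Jensen's inequality, $p_i\le\E\min(1,G_i/\E R_i)$, with equality if $R_i$ is constant. Suppose that the service times have finite variance and are not purely atomic. Among all retrial times with given means that satisfy (A2), constant ones then minimize $\delta$. They therefore give the stochastically smallest limiting workload.
\end{remark}

\section{Discussion of results}

\subsection{When is the fluid cycle deterministic?}

In \cite{ADR} the limit at the start of each glue period lies on a fixed ray. This turns out to be exceptional.

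\begin{proposition}\label{prop:ray}
Let $N\ge2$, and let $\Theta$ be uniform and independent of the glue periods. The vectors $x^{(1)},\dots,x^{(N)}$ are all deterministic if and only if $h_i(G_i,\Theta)$ is a.s.\ constant for every $i$.
\end{proposition}

\begin{proof}
If the condition holds, the $c_i(m,k)$ are deterministic, and hence so are the $\tau_k$ and $x^{(k)}$.

Conversely, let all $x^{(k)}$ be deterministic. A coordinate $j\ne[k]$ of the recursion in \eqref{eq:rec} shows that $\tau_k$ is deterministic. Put
\[
\zeta_k(\varphi)=\hat\rho_k\sum_{m<k}\tau_m\prod_{m<l<k,\ [l]=[k]}\bigl(1-h_k(G_l,\varphi-\Theta_l)\bigr).
\]
This function is independent of $\omega_k$. Its integral is the positive constant $b_kx^{(k)}_{[k]}$, and
\begin{equation}\label{eq:zeta}
\tau_k=\int_0^1\zeta_k(\varphi)\,h_k(G_k,\varphi-\Theta_k)\,d\varphi .
\end{equation}
Averaging over $\Theta_k$ shows that $\bar h_k(G_k)$ is constant. This settles the non-lattice case.

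In the lattice case it remains to show that $a_n=\int_0^1h_k(G_k,\varphi)\chi(n\varphi)\,d\varphi$ vanishes a.s.\ for every $n\neq0$. Suppose that it does not, for some $n$. Multiplying \eqref{eq:zeta} by $\chi(-n\Theta_k)$ and averaging over $\Theta_k$ gives $a_n\int_0^1\zeta_k(\varphi)\chi(-n\varphi)\,d\varphi=0$. By independence and complex conjugation, $\int_0^1\zeta_k(\varphi)\chi(n\varphi)\,d\varphi=0$ a.s. The same holds for $\zeta_{k+N}$. But $\zeta_{k+N}(\varphi)-\zeta_k(\varphi)(1-h_k(G_k,\varphi-\Theta_k))$ does not depend on $\varphi$. Hence
\[
\int_0^1\zeta_k(\varphi)\,h_k(G_k,\varphi-\Theta_k)\,\chi(n\varphi)\,d\varphi=0\qquad\text{a.s.}
\]
Multiplying by $\chi(-n\Theta_k)$ and averaging over $\Theta_k$ once more gives $a_n\int_0^1\zeta_k(\varphi)\,d\varphi=0$ a.s., a contradiction. \qed
\end{proof}

For exponential retrials the condition says that all glue periods are constant. For constant retrial times it says that $G_i\ge R_i$ a.s.\ for all $i$. So a constant retrial time that exceeds the glue period makes the direction random, even if all glue periods are constant.

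\subsection{Mean number of customers}

\begin{proposition}\label{prop:mean}
Assume (A1)--(A3), and let all $B_i$, $S_i$ and $G_i$ have finite second moments. Then, for $j=1,\dots,N$,
\[
\lim_{\rho\uparrow1}(1-\rho)\,\E\bigl[L^{(jq)}+L^{(jo)}\bigr]=\frac{(\sigma+r\delta)\,\delta}{\hat\rho_jb_j}\ \E\Bigl[\tau_j\Bigl(b_jx_j^{(j)}-\frac{1-\hat\rho_j}2\,\tau_j\Bigr)\Bigr].
\]
\end{proposition}

\begin{proof}
We have $\E V_0=\rho\sigma/\eps$. Taking $f(x)=x$ in \eqref{eq:VI} gives $\eps\E V_I\to r\delta$. The difference $\E|L|-\E V$ comes only from the customer in service, and it is bounded. Thus $\eps\E|L|\to\sigma+r\delta$, which is the mean of $\sigma\Gamma(\alpha+1,1)$. So $\eps L$ is uniformly integrable along any sequence $\rho\uparrow1$, and $\eps\E L\to(\sigma+r\delta)\E\uP$.

Let $w(t)$ be the type-$j$ work in the fluid system, in which visit $k$ lasts $\tau_k$. It increases at rate $\hat\rho_j$, and during visit $j$ it also decreases at rate 1. The mean of $w^2$ is the same at both ends of a cycle. Hence
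\[
\hat\rho_j\,\E\int_{\text{cycle}}w(t)\,dt=\E\int_{\text{visit }j}w(t)\,dt=\E\Bigl[\tau_j\Bigl(b_jx_j^{(j)}-\frac{1-\hat\rho_j}2\,\tau_j\Bigr)\Bigr].
\]
By \eqref{eq:P}, $b_j\E[\uP^{(jq)}+\uP^{(jo)}]=\delta\,\E\int_{\text{cycle}}w(t)\,dt$, and the result follows. \qed
\end{proof}

As an example, take $N=2$, $b_1=b_2=1$, $\hat\rho_1=\hat\rho_2=1/2$ and exponential retrials of rate 1. Let $G_1$ be exponential with mean 1 and let $G_2=\ln2$. Then $p_1=p_2=1/2$ and $\delta=7/4$. The variable $U=1-e^{-G_1}$ is uniform and independent of $w=x_1^{(1)}$, and $\tau_1=Uw$. By \eqref{eq:rec}, $w$ has the same law as $\frac14+\frac34(1-U/2)w$. This gives $\E w=4/7$ and $\E w^2=100/301$. By Proposition~\ref{prop:mean}, the limiting share of station 1 in the mean number of customers is
\[
\frac72\cdot\frac{100}{301}\Bigl(\frac12-\frac1{12}\Bigr)=\frac{125}{258}.
\]
Inserting $p_1=p_2=1/2$ in the formula for constant glue periods would give $1/2$. So the averages $p_i$, together with $r$ and the input, determine the limiting workload, but not its division over the stations.

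\begin{thebibliography}{99}

\bibitem{ABKKR} M.A. Abidini, O.J. Boxma, B. Kim, J. Kim and J.A.C. Resing. Performance analysis of polling systems with retrials and glue periods. \emph{Queueing Systems} 87 (2017), 293--324. arXiv:1610.05960.

\bibitem{ABR} M.A. Abidini, O.J. Boxma and J.A.C. Resing. Analysis and optimization of vacation and polling models with retrials. \emph{Performance Evaluation} 98 (2016), 52--69. arXiv:1501.05563.

\bibitem{ADR} M.A. Abidini, J.-P. Dorsman and J.A.C. Resing. Heavy traffic analysis of a polling model with retrials and glue periods. \emph{Stochastic Models} 34 (2018), 464--503. Theorem numbers refer to arXiv:1707.03876.

\bibitem{AGK} R. Arratia, L. Goldstein and F. Kochman. Size bias for one and all. \emph{Probability Surveys} 16 (2019), 1--61.

\bibitem{BC} O.J. Boxma and J.W. Cohen. Heavy-traffic analysis for the GI/G/1 queue with heavy-tailed distributions. \emph{Queueing Systems} 33 (1999), 177--204.

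\bibitem{BG} O.J. Boxma and W.P. Groenendijk. Pseudo-conservation laws in cyclic-service systems. \emph{Journal of Applied Probability} 24 (1987), 949--964.

\bibitem{BR} O.J. Boxma and J.A.C. Resing. Vacation and polling models with retrials. In: \emph{Computer Performance Engineering (EPEW 2014)}, Springer, 2014, 45--58.

\bibitem{CPR} E.G. Coffman, A.A. Puhalskii and M.I. Reiman. Polling systems in heavy traffic: a Bessel process limit. \emph{Mathematics of Operations Research} 23 (1998), 257--304.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, 1971.

\bibitem{GK} B.V. Gnedenko and V.Yu. Korolev. \emph{Random Summation: Limit Theorems and Applications}. CRC Press, 1996.

\bibitem{KK} B. Kim and J. Kim. Analysis of the waiting time distribution for polling systems with retrials and glue periods. \emph{Annals of Operations Research} 277 (2019), 197--212.

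\bibitem{Lindvall} T. Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{Mei} R.D. van der Mei. Towards a unifying theory on branching-type polling systems in heavy traffic. \emph{Queueing Systems} 57 (2007), 29--46.

\bibitem{Quine} M.P. Quine. The multitype Galton--Watson process with $\rho$ near 1. \emph{Advances in Applied Probability} 4 (1972), 429--452.

\bibitem{SBKN} M. Saxena, O.J. Boxma, S. Kapodistria and R. N\'u\~nez Queija. Two queues with random time-limited polling. arXiv:1701.06834 (2017).

\bibitem{Vatutin} V.A. Vatutin. Multitype branching processes with immigration in random environment and polling systems. arXiv:1004.4973 (2010).

\end{thebibliography}
\end{document}
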